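# Hardness of Reconstructing Mixtures of Bernoulli Product Distributions by Any Monotone Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic mixture of $r$ Bernoulli product distributions on $n$ variables, with $n$ large enough in terms of $r$, can be reconstructed in polynomial time from its probability generating polynomial (PGP). We show that without genericity it is NP-hard to find *any* subtraction-free representation of the mixture, even one of size $2^{n^\delta}$. More precisely, given a distribution written as a combination of product distributions with one negative weight, it is NP-hard to distinguish two cases. In the first, it is a mixture of polynomially many Bernoulli products. In the second, every monotone probabilistic circuit for it has size at least $2^{n^\delta}$, for an absolute constant $\delta>0$. This rules out efficient exact reconstruction by larger mixtures, hidden Markov models and sum-product networks of any structure. With negative weights allowed, the same task takes polynomial time. The proof combines a pseudo-distribution built from a subcritical branching process with a new lifting theorem for monotone circuits.

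## 1. Introduction

In a mixture of product distributions, the observed bits are independent once a hidden class is known. Agarwal, Dutta & Bläser (2026) studied how to recover such a mixture from its generating polynomial, given for example by a probabilistic generating circuit (PGC). Their algorithm is exact and makes $O(nr^2)$ queries. It requires the parameters to be generic.

For an arbitrary mixture the parameters need not be unique, so the goal must be relaxed. One could accept any mixture with the same distribution, even one with many more components. One could also accept a hidden Markov model or a sum-product network. If *negative* weights are accepted, the problem becomes easy: a weighted automaton with at most $r$ states per layer can be found in randomized polynomial time (Beimel et al., 2000; Klivans & Shpilka, 2006). Such an automaton, however, is not a latent-variable model.

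**Guiding Question.** *Given the PGP of an arbitrary small mixture, can one efficiently find some representation of it that uses no subtraction?*

We show that the answer is no, unless NP $\subseteq$ BPP.

**Model.** The PGP of a distribution $P$ on $\{0,1\}^n$ is $\sum_xP(x)\prod_j\zeta_j^{x_j}$. For a mixture of $r$ Bernoulli products it has the form
$$\sum_{i=1}^r\mu_i\prod_{j=1}^n\big(1-p_{ij}+p_{ij}\zeta_j\big),\qquad \mu_i\ge0,\quad \sum_i\mu_i=1,\quad p_{ij}\in[0,1].\tag{1}$$
A PGC is an arithmetic circuit computing the PGP, and it may use negative constants (Zhang et al., 2021). In particular, an expression (1) with some negative $\mu_i$ is a depth-three PGC, provided it defines a distribution.

**Why monotone circuits?** A *monotone probabilistic circuit* (PC) is a directed acyclic graph with three kinds of gates:

- leaves, which compute nonnegative functions of one variable;
- sums with nonnegative weights;
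- products whose children have disjoint scopes, where the scope of a gate is the set of variables below it.

Its size is the number of gates and edges. We do not restrict its depth or variable order, and different gates may split the variables differently.

Mixtures, hidden Markov models and latent tree models are monotone PCs of size polynomial in $n$ and the number of hidden states. A PGC without negative constants also converts to a monotone PC, with overhead $O(n)$. Its products have disjoint scopes because nothing cancels, so it suffices to replace $\zeta_j$ by $x_j$ and insert factors $1-x_j$ for missing variables.

### 1.1. Our results

Our main result is a gap theorem. One side of the gap concerns mixtures, and the other concerns all monotone PCs.

**Theorem 1.1.** *There are a constant $\delta>0$ and a deterministic polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to integers $n,r$ and a distribution $P_\varphi$ on $\{0,1\}^n$. The distribution is written as a rational combination of Bernoulli product distributions with exactly one negative weight. Moreover:*

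1. *If $\varphi$ is satisfiable, then $P_\varphi$ is a mixture of at most $r\le n^{O(1)}$ Bernoulli product distributions.*
2. *If $\varphi$ is unsatisfiable, then every monotone PC computing a distribution within total variation distance $2^{-2n}$ of $P_\varphi$ has size at least $2^{n^\delta}$.*

Thus the least number of mixture components, the least number of hidden Markov states and the least monotone circuit size are all NP-hard to approximate within a factor $2^{n^{\Omega(1)}}$. For reconstruction we obtain the following.

**Corollary 1.2.** *Consider this task. The input is $r$, $\epsilon$ and a depth-three PGC promised to represent a mixture of at most $r$ Bernoulli products. The output must be a monotone PC with rational parameters within total variation distance $\epsilon$. Let $L$ be the input length plus $r+\log(1/\epsilon)$.*

*No randomized algorithm solves this task in time $\mathrm{poly}(L)$ unless NP $\subseteq$ BPP. Under the randomized Exponential Time Hypothesis, none solves it in time $2^{L^{\delta'}}$, for some $\delta'>0$.*

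Agarwal, Dutta & Bläser ask what can be done with a noisy oracle. Genericity alone does not suffice there, if the noise level must be fixed independently of the parameters.

**Corollary 1.3.** *Fix any dense set of parameters for each $n,r$, such as the complement of a proper algebraic subset. Fix any noise level $\eta(n,r,\epsilon)>0$. Unless NP $\subseteq$ BPP, no $\mathrm{poly}(n,r,\log(1/\epsilon))$-time algorithm finds an $\epsilon$-close monotone PC for every mixture in that set, given a PGP oracle with adversarial additive error at most $\eta$.*

*Remark* 1.4. Appending independent uniform bits gives Theorem 1.1 with $r\le n^\gamma$, for any fixed $\gamma>0$ and a smaller $\delta$. The hardness therefore holds in the range $r\le(n-1)/4$ of the generic algorithm.

*Remark* 1.5. Our results concern exact and high-precision reconstruction. They do not exclude running times polynomial in $1/\epsilon$. The constant $\delta$ is small and has not been optimized.

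### 1.2. Related works

**Reconstruction and minimization.** Known worst-case algorithms that find a shortest sum of products take time at least exponential in $r$ (Bhargava et al., 2021; Peleg et al., 2024). It is NP-hard to compute tensor rank (Håstad, 1990) and nonnegative rank (Vavasis, 2009), and to minimize probabilistic automata (Kiefer & Wachter, 2014). Tensor rank is also hard to approximate within some constant factor (Swernofsky, 2018; Bläser et al., 2018). These results leave open whether, for example, $r^2$ components can always be found.

Leland & Choi (2025) prove hardness of approximating general distributions by tractable models. Our targets are already tractable and are promised to be small mixtures. For monotone *Boolean* circuits, Cavalar et al. (2026) combine proof complexity with lifting to obtain quasi-polynomial hardness of learning from examples, under the randomized Exponential Time Hypothesis. Their strategy is the closest to ours.

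**The power of subtraction.** Subtraction can make circuits exponentially smaller (Valiant, 1980; Loconte et al., 2024). Hrubeš (2020) and Chattopadhyay et al. (2021) study monotone lower bounds for small perturbations of easy polynomials, and our unsatisfiable instances are perturbations of this general kind. Theorem 1.1 shows that subtraction is hard to remove even when it is not needed for a small representation.

### 1.3. Our perspective and comparison

We regard a mixture representation as a proof that a function is nonnegative, so that reconstruction becomes proof search. From Atserias & Müller (2020) we take the idea of encoding a purported refutation of $\varphi$, in which any satisfying assignment exposes an error.

The proof system relevant to mixtures is Sherali–Adams; see Part (2026) for a related passage from its refutations to positive combinations of conjunctions. De Rezende et al. (2021) extended the Atserias–Müller theorem to algebraic proof systems but later retracted their claim for Sherali–Adams. We give a direct construction, which also controls the size of the coefficients. Its long paths with indistinguishable sources are inspired by Göös et al. (2022).

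Our lifting theorem follows the line of Chan et al. (2016), Göös et al. (2016) and Kothari et al. (2017), who approximate nonnegative factors by nonnegative juntas. Their theorems concern a fixed bipartition and encode each bit separately. We must handle all partitions at once and keep long conjunctions cheap. Addressing a whole block with one pointer comes from Göös et al. (2020). Many parties were used for a related purpose by Itsykson & Riazanov (2022).

## 2. Proof idea and reduction overview

A *conjunction* is a product of literals $x_j$ or $1-x_j$ on distinct variables. After normalization it is a Bernoulli product distribution with marginals in $\{0,\frac12,1\}$.

The variables of our construction describe a small table that claims to contain the entire search tree of $\varphi$, with a falsified clause at every leaf. The table is too small for this, so some rule is always violated. Let $V\ge1$ count the violations, and put
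$$F=M\cdot V-1$$
for a large integer $M$. A satisfying assignment selects one branch of the tree. A telescoping sum along this branch absorbs the term $-1$ and writes $F$ as a short positive combination of conjunctions. The unsatisfiable case requires two further steps.

**(1) The table must look locally correct.** We need a linear functional that is nonnegative on nonnegative local functions and vanishes on $V$. The obstacle is counting: exponentially many tree nodes cannot each occur once, in expectation, in a small table.

We therefore let nodes die out as in a subcritical branching process. A living node has many copies and a dead node has none. Pointing to one of zero copies formally leaves $-1$ other copies, which creates negative terms. The case with many copies dominates these terms in every local view.

**(2) A circuit must not do better than local reasoning.** We hide each entry of the table in a large shared memory, behind two levels of pointers. A small monotone PC is a sum of few products, and each factor sees a small share of the memory. We show that every such product acts on the table like a sum of nonnegative local functions, up to exponentially small error. Since the functional takes the value $-1$ on $F$, exponentially many products are needed.

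## 3. Satisfying assignments give small mixtures

### 3.1. The table

Let $\varphi$ have $m$ variables, at least one clause and no repeated clauses. By adding unused variables we may assume that $m$ exceeds any absolute constant. Set
$$D=m^4,\qquad \ell=2D+2,\qquad s=\text{the least power of two}\ge m^{14},\qquad M=s^{m+3}.$$
List the clauses, with repetitions, as $C_1,\dots,C_s$. Logarithms are binary, and $[E]$ is the indicator of an event $E$.

A *label* is an integer $0\le a<2^{m+1}$, written with $m+1$ bits. The label $0$ is *blank*. The other labels form a binary tree with root $1$. An *inner* label $1\le a<2^m$ has children $2a$ and $2a+1$. A *leaf* $a\ge2^m$ encodes an assignment in its last $m$ bits.

The table has $N=\ell s+1$ *blocks*, each of $b=m+1+4\log s\le2m$ bits. For each column $j\in[\ell]$ and row $u\in[s]$ there is a block containing a label $\mathrm{lab}_{j,u}$ and four pointers in $[s]$. These are a forward pointer $\mathrm{fw}_{j,u}$, a backward pointer $\mathrm{bk}_{j,u}$ and two child pointers. Child pointers are used only in the last column, where we call them $\mathrm{ch}^0_u,\mathrm{ch}^1_u$. The remaining block contains a pointer $\rho\in[s]$.

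For all $u,v\in[s]$, $j<\ell$ and $e\in\{0,1\}$, the rules are:

- **(R1)** If $\rho=v$, then $\mathrm{lab}_{1,v}=1$.
- **(R2)** If $\mathrm{fw}_{j,u}=v$, then $\mathrm{lab}_{j+1,v}=\mathrm{lab}_{j,u}$ and $\mathrm{bk}_{j+1,v}=u$.
- **(R3)** If $\mathrm{lab}_{\ell,u}$ is inner and $\mathrm{ch}^e_u=v$, then $\mathrm{lab}_{1,v}=2\,\mathrm{lab}_{\ell,u}+e$.
- **(R4)** If $\mathrm{lab}_{\ell,u}$ is a leaf and $\mathrm{ch}^0_u=v$, then this leaf falsifies $C_v$.

The failure of each rule is a disjunction of $O(m^2)$ conjunctions on at most two blocks. Such a conjunction specifies the pointer in the premise and one or two bits contradicting the conclusion. In (R3) and (R4) it also specifies the top bit of $\mathrm{lab}_{\ell,u}$, and in (R3) one bit of that label equal to $1$. Call these conjunctions *forbidden*. Let $V$ be their sum, and let $F=MV-1$.

**Lemma 3.1.** *We have $0<F\le2^{O(m\log m)}$ everywhere.*

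*Proof.* If all rules held, induction down the tree would place every nonblank label in column 1. That column has only $s<2^m$ rows. Hence $1\le V\le m^{O(1)}$. □

**Proposition 3.2.** *If $\varphi$ is satisfiable, then $F$ is a nonnegative combination of $m^{O(1)}$ conjunctions, each on at most two blocks.*

*Proof.* Call such a combination *short*. Let $1=a_0,a_1,\dots,a_m$ be the path to a satisfying leaf, with $a_{i+1}=2a_i+e_i$. Write $X_j(a)=\sum_u[\mathrm{lab}_{j,u}=a]$. Consider the following pairs $(g,h)$. In the last column, $h-g$ is summed over $v$ in the first row and over $u,v$ in the others.

| Rule | $g$ | $h$ | $\sum(h-g)$ |
|---|---|---|---|
| R1 | $[\rho=v]$ | $[\mathrm{lab}_{1,v}=a_0]$ | $X_1(a_0)-1$ |
| R2 | $[\mathrm{lab}_{j,u}=a_i][\mathrm{fw}_{j,u}=v]$ | $[\mathrm{lab}_{j+1,v}=a_i][\mathrm{bk}_{j+1,v}=u]$ | $X_{j+1}(a_i)-X_j(a_i)$ |
| R3 | $[\mathrm{lab}_{\ell,u}=a_i][\mathrm{ch}^{e_i}_u=v]$ | $[\mathrm{lab}_{1,v}=a_{i+1}]$ | $sX_1(a_{i+1})-X_\ell(a_i)$ |
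| R4 | $[\mathrm{lab}_{\ell,u}=a_m][\mathrm{ch}^0_u=v]$ | $0$ | $-X_\ell(a_m)$ |

We claim that $h-g+2mV$ is short for every pair. The complement of a conjunction is a sum of conjunctions, one for each position of the first false literal. Hence, if a conjunction $C$ on at most two blocks implies a forbidden conjunction $C'$, then $C'-C$ is short, and so is $V-C$.

For R4, the conjunction $g$ implies a forbidden conjunction because $a_m$ satisfies $C_v$. For the other rules, write
$$h-g=h(1-g)-g(1-h).$$
The first term is short. The product $g(1-h)$ is a sum of at most $2m$ conjunctions, each implying a forbidden one. This proves the claim.

Give weight $1$ to the pairs of R1, weight $s^i$ to those of R2 and R3 with index $i$, and weight $s^m$ to those of R4. The weighted sum of $h-g$ telescopes to $-1$. The total weight $W$ is at most $(m+2)\ell s^{m+2}$. So $2mWV-1$ is short, and $2mW\le M$. □

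### 3.2. Hiding the table in memory

Fix the constants $c=202$ and $c'=128c(13c+9)$. Let $R$ be the least power of two with $R\ge N^{c'}$. The *memory* is a string $x\in\{0,1\}^R$ whose cells are indexed by the field $\mathbb F_R$.

An *address* is a polynomial over $\mathbb F_R$ of degree less than $c$, written with $\lambda=c\log R$ bits. Fix distinct field elements $\xi_1,\xi_2,\dots$. For an address $p$, put
$$x[p;j]=(x_{p(\xi_1)},\dots,x_{p(\xi_j)}).$$
The cells selected by a uniform address are uniform and $c$-wise independent.

Our final variables are the memory and $N$ addresses $\alpha=(\alpha_1,\dots,\alpha_N)$, so $n=R+N\lambda$. Define
$$p_u=x[\alpha_u;\lambda],\qquad z_u=x[p_u;b],\qquad F^\uparrow(\alpha,x)=F(z_1,\dots,z_N).\tag{2}$$
Thus $\alpha_u$ locates a second address $p_u$, which locates block $u$. We refer to the $\lambda$ *cells of $\alpha_u$* and the $b$ *cells of $p_u$*.

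**Lemma 3.3.** *Under (2), a conjunction on at most two blocks becomes a sum of at most $R^{4c}$ conjunctions, computable in polynomial time.*

*Proof.* Enumerate the values of the at most four addresses involved. Each choice gives a conjunction or the zero function. □

---

**Algorithm 1** The reduction

1. **Input:** A 3-CNF formula $\varphi$.
2. List the forbidden conjunctions of Section 3.1.
3. Expand them by Lemma 3.3 to obtain $F^\uparrow=MV^\uparrow-1$.
4. Compute $\sum_{\alpha,x}F^\uparrow(\alpha,x)$ term by term.
5. **Output:** $P_\varphi=F^\uparrow/\sum F^\uparrow$, as a combination of normalized conjunctions.

---

By Lemma 3.1, $P_\varphi$ is a distribution. Its only negative weight is on the uniform distribution.

## 4. Unsatisfiable formulas force large circuits

### 4.1. The table looks locally correct

A *pseudo-expectation of degree $D$* is a linear functional $\psi$ on functions of the $N$ blocks such that $\psi(1)=1$, and $\psi(g)\ge0$ for every nonnegative $g$ depending on at most $D$ blocks.

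**Proposition 4.1.** *If $\varphi$ is unsatisfiable, there is a pseudo-expectation of degree $D$ with $\psi(V)=0$, and hence $\psi(F)=-1$.*

The proof is in Appendix B.

### 4.2. Lifting to monotone circuits

A monotone PC is in *normal form* if every gate has at most two children, the children of each sum have equal scopes, and the output has all variables in its scope. Inserting leaves equal to $1$ and splitting gates achieves this, with size overhead $O(n)$.

The next theorem applies to arbitrary functions of blocks.

**Theorem 4.2.** *Let $N$ be sufficiently large, $1\le D\le N$, and $\max(b^2,N^{1/10})\le k\le N$ with $k$ an integer. Let $F$ be a function of $N$ blocks of $b$ bits that is a sum of functions of at most $D$ blocks. Suppose that $\psi(F)=-1$ for some pseudo-expectation of degree $D$. If a monotone PC in normal form with $S$ gates computes $G$, and $\|G-F^\uparrow\|_\infty\le\frac14(3N)^{-D}$, then*
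$$(S+1)^{2k}\ge\frac{2^D}{4\|G\|_\infty}.$$

By Lemma A.1, we may assume that
$$\psi(g)=\sum_z\psi_z\,g(z),\qquad\sum_z|\psi_z|\le(3N)^D.\tag{3}$$

Choose $\alpha_1,\dots,\alpha_N,p_1,\dots,p_N$ independently and uniformly. Call $(\alpha,p)$ *clean* if all their $N(\lambda+b)$ cells are distinct. This has probability at least $1-N^2(\lambda+b)^2/R\ge\frac12$. For a function $q(\alpha,x)$ and clean $(\alpha,p)$, let
$$q_{\alpha,p}(z)=\mathbb E_x\big[q(\alpha,x)\ \big|\ x[\alpha_u;\lambda]=p_u\text{ and }x[p_u;b]=z_u\text{ for all }u\big],$$
where $x$ is uniform. Define the linear functional
$$\Psi(q)=\mathbb E_{\alpha,p}\big[[\text{clean}]\cdot\psi(q_{\alpha,p})\big].$$

A *$k$-product* is a product of at most $2k+1$ nonnegative functions on the parts of a partition of the variables, where each part contains at most $R/k$ memory cells. The following two lemmas are proved in Appendices C and D.

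**Lemma 4.3.** *A monotone PC in normal form with $S$ gates computes a sum of at most $(S+1)^{2k}$ $k$-products.*

**Lemma 4.4.** *Every $k$-product $q$ satisfies $\Psi(q)\ge-2^{-D}\|q\|_\infty$.*

*Proof of Theorem 4.2.* We have $(F^\uparrow)_{\alpha,p}=F$, so $\Psi(F^\uparrow)\le-\frac12$. By (3), $\Psi(G)\le-\frac14$. Each term in Lemma 4.3 lies between $0$ and $G$. Lemma 4.4 therefore gives $\Psi(G)\ge-(S+1)^{2k}2^{-D}\|G\|_\infty$. □

### 4.3. Size and running time analysis

*Proof of Theorem 1.1.* We have $N\le m^{19}$ and $n=m^{O(1)}$, and $M$ has $O(m\log m)$ bits. So Algorithm 1 runs in polynomial time. Part 1 follows from Proposition 3.2 and Lemma 3.3, with $r$ a fixed polynomial in $m$.

For part 2, suppose that a monotone PC computes a distribution $P'$ within distance $2^{-2n}$ of $P_\varphi$. Put $G=P'\sum F^\uparrow$. Since $n\ge N^{c'}$,
$$\|G-F^\uparrow\|_\infty\le2^{-n}\|F\|_\infty\le\tfrac14(3N)^{-D}.$$
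In particular, $\|G\|_\infty\le2^{O(m\log m)}$. Apply Proposition 4.1 and Theorem 4.2 with $k=4m^2$. The number $S$ of gates in normal form satisfies
$$\log(S+1)\ge\frac{m^4-O(m\log m)}{8m^2}\ge\frac{m^2}{9}.$$
The original circuit thus has size at least $2^m$, which is at least $2^{n^\delta}$ for a suitable constant $\delta$. □

### 4.4. From the gap to reconstruction

An algorithm may return a wrong answer when its promise fails, so we must check its output.

*Proof of Corollary 1.2.* Run the algorithm on $P_\varphi$ with $\epsilon=2^{-n^2}$, stopping at its time bound. Reject unless the output is a normalized monotone PC of size less than $2^{n^\delta}$. Under either time bound, with $\delta'$ small enough, the size condition holds automatically.

Let $g$ be the difference between the output's PGP and that of $P_\varphi$. Both can be evaluated in time polynomial in their descriptions. Choose $\zeta\in[8n]^n$ uniformly, and accept if $|g(\zeta)|\le2\epsilon(8n)^n$. A correct output always passes, because the absolute values of the coefficients of $g$ sum to at most $2\epsilon$.

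Suppose that $\varphi$ is unsatisfiable. By Theorem 1.1, some coefficient of $g$ has absolute value at least $2^{-3n}$. Substitute the variables one at a time. If the largest absolute coefficient is $\gamma$, then some new coefficient is $c_0+c_1\zeta_j$ with $\max(|c_0|,|c_1|)=\gamma$.

- If $|c_1|<\gamma/(16n)$, its absolute value is at least $\gamma/2$.
- Otherwise its absolute value is at least $|c_1|/2\ge\gamma/(32n)$ for all but at most one value of $\zeta_j$.

With probability at least $7/8$ we get $|g(\zeta)|\ge2^{-3n}(32n)^{-n}$, and we reject. This decides 3-SAT. Since $L=m^{O(1)}$, the total time is polynomial in the first case and $2^{o(m)}$ in the second. □

*Proof of Corollary 1.3.* Only finitely many queries can be written within the time bound. If $\varphi$ is satisfiable, density and continuity give a mixture in the prescribed set that is $\epsilon$-close to $P_\varphi$ and whose PGP is within $\eta$ of that of $P_\varphi$ on all these queries. Exact answers for $P_\varphi$ are valid noisy answers for this mixture. Run the algorithm with $\epsilon=2^{-n^2-1}$ and apply the same test. □

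## 5. Conclusion and future directions

Generic mixtures can be reconstructed efficiently, and arbitrary mixtures can be reconstructed efficiently using negative weights. We have shown that asking for both arbitrary mixtures and nonnegative weights makes the problem NP-hard, even when the output may be any monotone circuit of size $2^{n^\delta}$.

Several questions remain. Can $\delta$ be taken close to $1$? Does the hardness extend to sums of squared circuits, which guarantee nonnegativity without being monotone? What is the exact complexity of finding a monotone PC at inverse-polynomial accuracy from a PGP oracle?

## A. Gluing local measures

We use the following standard fact twice.

**Lemma A.1.** *Consider $N$ variables with finite ranges. Suppose that for each set $I$ of at most $d$ variables we have a signed measure $\psi_I$, and that these measures are compatible under marginalization. Then one linear functional $\psi$ on all functions agrees with every $\psi_I$. If the $\psi_I$ are probability measures, we can ensure $|\psi(g)|\le(3N)^d\|g\|_\infty$.*

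*Proof.* Fix a default value for each variable. Let $g_J$ be $g$ with the variables outside $J$ set to their defaults. Define
$$\psi(g)=\sum_{|I|\le d}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}\psi_J(g_J).$$
Suppose that $g$ depends only on $I_0$, with $|I_0|\le d$. For $I\not\subseteq I_0$, the inner sum cancels in pairs. The remaining terms sum to $\psi_{I_0}(g)$ by Möbius inversion. There are at most $\sum_{j\le d}\binom Nj2^j\le(3N)^d$ terms in total. □

## B. Constructing the pseudo-expectation

We prove Proposition 4.1. Write $(t)_d=t(t-1)\cdots(t-d+1)$, with $(t)_0=1$.

### B.1. Wires with formal multiplicities

Introduce a label variable $y_v$ for each *wire* $v\in[s]$, and a *tag* $t_a\in[s]$ for each nonblank label $a$. Fix real numbers $\nu_a$, one for each label including $0$, with $\sum_a\nu_a=s$.

**Intuition.** Imagine placing $\nu_a$ copies of each label on the wires at random, and letting $t_a$ point to a random copy of $a$. The local probabilities are polynomials in $\nu$. We use these polynomials even where the experiment makes no sense.

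Let $\sigma$ assign at most $s$ of the variables. Its *closure* adds $y_v=a$ whenever $\sigma$ sets $t_a=v$. If this creates a conflict, put $\Lambda_\nu(\sigma)=0$. Otherwise let $U$ be the set of wires labelled by the closure, let $d_a$ of them have label $a$, and let $T$ be the set of labels whose tags are assigned. Put
$$\Lambda_\nu(\sigma)=\frac1{(s)_{|U|}}\prod_{a\in T}(\nu_a-1)_{d_a-1}\prod_{a\notin T}(\nu_a)_{d_a}.\tag{4}$$

We check compatibility. Conflicts persist under extension, so let $\sigma$ be conflict-free and assign fewer than $s$ variables.

- For a new variable $y_v$ with $v\in U$, exactly one value avoids a conflict, and it leaves (4) unchanged.
- For $v\notin U$, adding $y_v=a$ multiplies (4) by $(\nu_a-d_a)/(s-|U|)$. These factors sum to $1$.
- For a new tag $t_a$, summing over its values inside and outside $U$ replaces $(\nu_a)_{d_a}$ by $d_a(\nu_a-1)_{d_a-1}+(\nu_a-1)_{d_a}$. The two expressions are equal. The first summand is read as zero when $d_a=0$.

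By Lemma A.1, $\Lambda_\nu$ extends to a linear functional, and $\Lambda_\nu(1)=1$.

Let $Y_a=\sum_v[y_v=a]$. The first two items show that multiplying the indicator of $\sigma$ by $Y_a$ multiplies its value by $d_a+(\nu_a-d_a)$. Therefore
$$\Lambda_\nu(gY_a)=\nu_a\Lambda_\nu(g)\tag{5}$$
whenever $g$ is a sum of functions of fewer than $s$ variables.

### B.2. Filling the table

Choose independent uniform permutations $\pi_1,\dots,\pi_{\ell-1}$ of $[s]$. Wire $v$ starts in row $v$ of column 1, and passes from row $u$ of column $j$ to row $\pi_j(u)$ of column $j+1$. Define a table $z(y,t,\pi)$ as follows.

- Every block on wire $v$ has label $y_v$.
- Forward and backward pointers follow the wires, and $\rho=t_1$.
- A last-column block with inner label $a$ has child pointers $t_{2a},t_{2a+1}$.
- In a last-column block with a leaf label, $\mathrm{ch}^0$ names the first clause that the leaf falsifies. This clause exists because $\varphi$ is unsatisfiable.
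- All other fields have fixed default values.

Next we choose $\nu$. Give each nonblank label an independent coin with success probability $\frac14$. A label is *alive* if its coin and those of all its ancestors succeed. Let $Z$ be the number of living labels, and let $K=24D+1$. Set
$$\nu_a=K\,[a\text{ is alive}]\quad(a\ge1),\qquad\nu_0=s-KZ.$$
The number $\nu_0$ is allowed to be negative. Finally, define
$$\psi(g)=\mathbb E_\nu\mathbb E_\pi\,\Lambda_\nu\big(g(z(y,t,\pi))\big).$$

Clearly $\psi(1)=1$. Rules (R2) and (R4) hold in every table $z(y,t,\pi)$. For fixed $\pi$, a forbidden conjunction of (R1) or (R3) is a sum of indicators of assignments to at most three of the variables $y,t$. Each of these has $t_a=v$ and $y_v\ne a$ for some $a,v$, so its value is zero. Hence $\psi(V)=0$.

### B.3. Nonnegativity

Fix values for at most $D$ blocks. We must show that the indicator of this event has nonnegative value under $\psi$.

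Since $\ell-1>2D$, some consecutive columns $j,j+1$ contain none of these blocks. Condition on all permutations except $\pi_j$. The event is then either impossible or the intersection of two conditions:

- an assignment $\sigma$ to at most $2D$ of the variables $y,t$, coming from labels in columns up to $j$, from $\rho$ and from child pointers;
- prescribed labels on $d'\le D$ distinct rows of column $j+1$, coming from labels in later columns.

Let $d'_a$ of these rows have label $a$. If $\sigma$ assigns $t_a$, then either $a=1$ or $d'_{\lfloor a/2\rfloor}\ge1$.

Averaging over $\pi_j$ turns the indicator of the second condition into $\prod_a(Y_a)_{d'_a}/(s)_{d'}$. By (5), we may replace $Y_a$ by $\nu_a$. If the closure of $\sigma$ has a conflict, the value is zero. Otherwise it is a positive constant times
$$\mathbb E_\nu\prod_{a\ge0}h_a(\nu_a),\qquad h_a(t)=(t)_{d'_a}\cdot\begin{cases}(t-1)_{d_a-1}&a\in T,\\(t)_{d_a}&a\notin T.\end{cases}\tag{6}$$

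**Labels forced to be alive.** Let $A$ consist of the nonblank labels with $h_a(0)=0$, together with their ancestors. Then $|A|\le3D(m+1)$. The product in (6) vanishes unless all of $A$ is alive, so condition on this event. The factors with $a\in A$ become positive constants.

Let $\partial A$ be the set of labels outside $A$ whose parent lies in $A$. If $A$ is empty, take $\partial A=\{1\}$. Then $|\partial A|\le|A|+1$, and the subtrees rooted in $\partial A$ are independent.

For nonblank $a\notin A\cup T$, the factor $h_a$ is $1$. Every $a\in T\setminus A$ lies in $\partial A$, since it is the root or its parent has $d'_{\lfloor a/2\rfloor}\ge1$. For these labels, $h_a(t)=(t-1)_{d_a-1}$.

**Signs.** Let $H=\prod_{a\in T\setminus A}h_a(\nu_a)$. Let $\mathbb E^*$ denote expectation after reweighting by $|H|$ and normalizing. The subtrees remain independent.

A factor with $d_a=1$ equals $1$. If $2\le d_a\le2D$, then
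$$\frac{h_a(K)}{|h_a(0)|}=\binom{K-1}{d_a-1}\ge24D.$$
After reweighting, such a label is dead with probability at most $3/(24D)$. Since $|T|\le2D$, the probability that $H<0$ is at most $\frac14$. Thus $\mathbb E^*\operatorname{sgn}H\ge\frac12$.

**The blank factor.** The quantity $B=h_0(\nu_0)/s^{d_0+d'_0}$ is a product of at most $3D$ factors $1-(KZ+i)/s$ with $0\le i<K$. Hence
$$|B-1|\le\exp(\tau(Z+1))-1,\qquad\tau=3DK/s.$$

Let $Z_a$ count the living labels in the subtree of $a$. Conditional on $a$ being alive, $\mathbb E(5/4)^{Z_a}\le2$. This follows by induction on height from $\frac54(\frac34+\frac14\cdot2)^2<2$. For $a\in\partial A$, reweighting does not change this conditional law. Therefore
$$\mathbb E^*(5/4)^{Z+1}\le(5/2)^{|A|+1}.$$
Since $\tau\le\ln(5/4)$, Jensen's inequality gives
$$\mathbb E^*\exp(\tau(Z+1))\le\exp\big(O(\tau(|A|+1))\big)\le\exp\big(O(D^3m/s)\big)=1+O(1/m).$$

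It follows that $\mathbb E^*[B\operatorname{sgn}H]\ge\frac12-O(1/m)>0$. Expression (6) is a positive multiple of this expectation, which proves Proposition 4.1. □

## C. Splitting a circuit into products

We prove Lemma 4.3 by the usual tree-separator argument.

A *parse tree* starts at the output and keeps one incoming edge of each sum gate and all incoming edges of each product gate that it reaches. Each variable occurs at exactly one of its leaves. Its value is the product of its weights and leaf functions. The circuit computes the sum of these values.

Process a parse tree from the bottom up. The *load* of a leaf is $1$ for a memory variable and $0$ otherwise. The load of any other gate is the sum of the loads of its unmarked children. Mark a gate if its load is at least $R/(2k)$. Every load is then less than $R/k$, and at most $2k$ gates are marked. Cutting just above the marked gates gives at most $2k+1$ pieces, each with at most $R/k$ memory leaves.

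Group the parse trees by their set of marked gates. There are at most $(S+1)^{2k}$ groups. The scopes of the marked gates are distinct, and their inclusions determine which gates lie below which. So the marked set determines each piece's top gate, the marked gates directly below it, and its variables.

Whether a piece obeys the marking rule depends only on that piece. Within a group, the pieces can therefore be chosen independently. The sum over the group factors as the product of the sums over its pieces, and this is a $k$-product. □

## D. Products are almost locally nonnegative

We prove Lemma 4.4. Write $q=\prod_tq_t$, with parts $A_t$. The parts are disjoint, so after rescaling we may assume $\|q\|_\infty=1$ and $0\le q_t\le1$.

### D.1. A decision tree

Call block $u$ *crowded* if some part contains at least $c$ cells of $\alpha_u$ or at least $c$ cells of $p_u$, counted with multiplicity. Since $b^2,\lambda^2\le k$, this has probability at most
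$$(\lambda^c+b^c)k^{1-c}\le2k^{-100}\le2N^{-10}.$$
Let $Q_0$ be the set of crowded blocks. Independence across blocks gives
$$\Pr[|Q_0|>D/4]\le(2N^{-9})^{D/4}\le N^{-2D}.\tag{7}$$

For clean $(\alpha,p)$, we build a decision tree that queries blocks of $z$. It first queries $Q_0$. Consider a node at which the set $Q\supseteq Q_0$ has been queried. Let $\mu$ be the uniform distribution on the memory, conditioned on $x[\alpha_u;\lambda]=p_u$ for all $u$ and on $x[p_u;b]=z_u$ for $u\in Q$. For $J\subseteq([N]\setminus Q)\times[b]$, and when $\mathbb E_\mu q>0$, put
$$\widehat q(J)=\frac{\mathbb E_\mu\big[q\prod_{(u,j)\in J}(-1)^{x_{p_u(\xi_j)}}\big]}{\mathbb E_\mu q}.$$
Apply the first of these rules that fits.

1. If $|Q|>D/2$, stop at a *deep* leaf.
2. If $\mathbb E_\mu q<2^{-N^3}$, stop at a *light* leaf.
3. If some nonempty $J$ has all its cells in one part and $|\widehat q(J)|>N^{-6|J|}$, choose the first such $J$ and query all blocks that it meets.
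4. Otherwise stop at a *good* leaf.

At a light leaf, $\mathbb E_\mu q$ is the average of $q_{\alpha,p}$ over at most $2^{Nb}$ points. So $q_{\alpha,p}\le2^{Nb-N^3}\le N^{-2D}$ on that leaf.

Now consider a good leaf. Both $\mu$ and $q$ factor over the parts, so $\widehat q(J)$ does too. Hence $|\widehat q(J)|\le N^{-6|J|}$ for *every* $J$. Writing $\chi_J(z)=\prod_{(u,j)\in J}(-1)^{z_{u,j}}$, on this leaf we have
$$q_{\alpha,p}(z)=(\mathbb E_\mu q)\sum_J\widehat q(J)\chi_J(z).$$

The coefficients with $|J|=i$ have total absolute value at most $(Nb)^iN^{-6i}\le N^{-4i}$. The terms with $|J|>D/2$ thus contribute at most $2N^{-2D}$ in absolute value. Since $\widehat q(\emptyset)=1$, the remaining terms form a nonnegative combination of $1$ and functions $1\pm\chi_J$. Multiplied by the indicator of the leaf, each of these is a nonnegative function of at most $D$ blocks, so $\psi$ is nonnegative on it.

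The leaves partition the inputs, and $q_{\alpha,p}\le1$ on deep leaves. By (3),
$$\Psi(q)\ge-(3N)^D\Big(2N^{-2D}+\max_z\Pr_{\alpha,p}[\text{clean and }z\text{ reaches a deep leaf}]\Big).\tag{8}$$

### D.2. Deep leaves are rare

Fix $z$ and $\alpha$, leaving $p$ random. A *history* records $Q_0$ and the successive pairs $(t_i,J_i)$ used in rule 3, where the cells of $J_i$ lie in $A_{t_i}$. Let $T_i$ be the set of blocks meeting $J_i$, and put $h=\sum_i|T_i|$. The sets $T_i$ are disjoint. Their blocks are not crowded, so each contributes fewer than $c$ bits to $J_i$.

By (7), it remains to treat histories with $|Q_0|\le D/4<h$. To describe one, specify $Q_0$ and list the $h$ blocks in order. For each block, give its bits in $J_i$, its part $t_i$, and whether it starts a new step. The number of histories with a given $h$ is therefore at most
$$\big((N+1)\cdot N(b+1)^c(2k+1)\cdot2\big)^h\le N^{ch}.\tag{9}$$

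Fix a history that is possible for this $\alpha$. The factors $q_t$ see the stored bits of $p$, so we first isolate addresses that the relevant factors do not know.

**Fresh addresses.** Given a set $B$ of parts, call $u\in T_i$ *fresh* if $t_i\in B$ and at most $\frac12\log R$ cells of $\alpha_u$ lie in parts from $B$.

Include each part in $B$ independently with probability $1/(8c)$. The expected number of cells of $\alpha_u$ in parts from $B\setminus\{t_i\}$ is at most $\frac18\log R$. With probability at least $\frac12$, this number is at most $\frac14\log R$, independently of whether $t_i\in B$. The part $A_{t_i}$ contains fewer than $c\le\frac14\log R$ further cells. So $u$ is fresh with probability at least $1/(16c)$.

Fix a set $B$ with at least $h/(16c)$ fresh blocks. This choice depends only on $\alpha$ and the history.

Condition on every non-fresh address $p_u$, and on every bit of $p$ stored in a part from $B$. The fresh addresses remain independent. Each has at most $\frac12\log R$ fixed bits, so
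$$\Pr[p_u(\xi_j)=v]\le R^{-1/2}\quad\text{for all }j,v.\tag{10}$$
Expose the fresh addresses in the order $T_1,T_2,\dots$.

**One step.** Suppose that $T_i$ contains $f_i\ge1$ fresh blocks, so $t_i\in B$. Let $\mu_i$ be the restriction of $\mu$ at this step to the cells in $A_{t_i}$, reweighted by $q_{t_i}$. It depends only on the bits of $p$ stored in $A_{t_i}$ and on the addresses of previously queried blocks. It is therefore determined *before* the fresh addresses of $T_i$ are exposed.

If the cells used to define $\mu_i$ collide, then $(\alpha,p)$ is not clean. If its normalizing constant is below $2^{-N^3}$, then the history cannot occur, because $\mathbb E_\mu q\le\mathbb E_\mu q_{t_i}$. In the remaining case, extend $\mu_i$ to the whole memory by independent uniform bits. Its density with respect to the uniform distribution is at most $2^{N^3+N(\lambda+b)}\le2^{2N^3}$.

For fresh $u\in T_i$ and $y\in\{0,1\}^R$, define
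$$\beta_u(y)=\mathbb E_{p_u}\Big[[\text{the cells of }p_u\text{ are distinct}]\prod_{j:(u,j)\in J_i}(-1)^{y_{p_u(\xi_j)}}\Big].$$
For uniform $y$, this has mean zero. By (10), flipping $y_v$ changes it by at most $2w_v$, where $w_v\le cR^{-1/2}$ and $\sum_vw_v\le c$.

McDiarmid's inequality (1989) states that a function of independent bits, with bounded differences $\Delta_v$, deviates from its mean by more than $\theta$ with probability at most $2\exp(-2\theta^2/\sum_v\Delta_v^2)$. Here it gives
$$\Pr_y\big[|\beta_u(y)|>R^{-1/8}\big]\le2\exp\big(-R^{1/4}/(2c^2)\big).$$

Let $W_i=0$ if some fresh address in $T_i$ has a repeated cell. Otherwise let
$$W_i=\Big(\mathbb E_{x\sim\mu_i}\prod_{(u,j)\in J_i}(-1)^{x_{p_u(\xi_j)}}\Big)^2.$$
Expand the square using independent $x,x'\sim\mu_i$, and average over the fresh addresses of $T_i$. Non-fresh blocks contribute only signs, and $x\oplus x'$ has density at most $2^{2N^3}$. Thus
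$$\mathbb E\,W_i\le\mathbb E_{x,x'}\prod_{u\in T_i\text{ fresh}}|\beta_u(x\oplus x')|\le R^{-f_i/8}+2^{2N^3}\cdot2N\exp\big(-R^{1/4}/(2c^2)\big)\le2R^{-f_i/8}.$$
The last inequality uses $R^{1/4}\ge N^4$, $\log R=O(\log N)$ and $f_i\le N$.

If $(\alpha,p)$ is clean and the history occurs, then $W_i=\widehat q(J_i)^2>N^{-12c|T_i|}$. By Markov's inequality, the probability that $W_i$ exceeds this threshold, conditional on all earlier exposures, is at most $2N^{12c|T_i|}R^{-f_i/8}$.

**All steps.** Multiply these bounds over the steps that contain fresh blocks. The probability that $(\alpha,p)$ is clean and the fixed history occurs is at most
$$\big(2N^{12c}R^{-1/(128c)}\big)^h\le\big(2N^{-c-9}\big)^h.$$
By (9), the total over all histories under consideration is at most $\sum_{h>D/4}(2N^{-9})^h\le N^{-2D}$.

Together with (7), this bounds the probability in (8) by $2N^{-2D}$. Hence
$$\Psi(q)\ge-4(3/N)^D\ge-2^{-D},$$
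which proves Lemma 4.4. □
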